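\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Honest and Adaptive Credible Intervals in Bayesian Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In sparse regression, confidence sets generally cannot be both valid for all coefficient vectors and adaptive to sparsity. We show that under the hard simplex constraint of synthetic control, the ordinary credible intervals of an explicit prior can be both. The prior modifies the Gamma--Bernoulli prior for donor set selection. It weights simplex faces by volume and requires each selected weight to exceed $c$ times a detection threshold. We study a correctly specified regression on $J$ donors from a Gaussian factor model over $T_0$ periods, with $J/\sqrt{T_0}\to\infty$ and $\log J=o(T_0)$. Noise covariances are known up to scales that are estimated consistently and independently of the regression errors. Coverage is averaged over the donor outcomes.

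For $c<1$, an interval for the counterfactual with nominal level $2\Phi(z)-1$ has asymptotic coverage at least $2\Phi(cz)-1$, uniformly over the whole simplex. No sparsity or minimum-weight condition is needed. Letting $c\uparrow1$ slowly gives nominal coverage without inflation. For equally noisy donors, the length of the interval for the counterfactual mean is then minimax, including the constant, over $s$-sparse weights with $s\to\infty$ and $s^2\log(J/s)=o(T_0)$, $s=o(\sqrt{T_0})$. For $c>1$, and for the original Gamma--Bernoulli prior, its worst-case coverage tends to zero.
\end{abstract}

\section{Introduction}

A statement about what would have happened without an intervention is useful only if we know how far to trust it. The Synthetic Control Method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al.\ (2010) builds such a statement from a convex combination of untreated donors. When the donor pool is large, part of the uncertainty concerns which donors belong in the combination.

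Bayesian versions of SCM carry this uncertainty into a credible band. Martinez and Vives-i-Bastida (2023) prove a Bernstein--von Mises result when $J^2\log J=o(T_0)$. Xu and Zhou (2025) select donors under a soft simplex constraint. Lee et al.\ (2026) select donors under the hard constraint, and prove that their posterior finds the true donor set when $J$ is fixed and the true weights are bounded away from zero. Their theorem leaves two questions open. Can the bands be trusted when the pool is large and some true weights are too small to detect? And what is gained by keeping the constraint hard?

In this paper, we answer both questions in a Gaussian factor model for the donors, with $J/\sqrt{T_0}\to\infty$ and $\log J=o(T_0)$; Assumption~\ref{ass} gives the full setting. The Gamma--Bernoulli band for the counterfactual mean has worst-case coverage tending to zero. A modified prior, which places a floor under the selected weights just below the detection threshold, gives bands that are asymptotically valid at every weight vector. Their length adapts to the unknown number of true donors, with the minimax constant when donors are equally noisy and that number grows. The hard constraint is essential. With independent donors, once slightly negative weights are allowed, every valid interval has length at least of order $\min(J,T_0)^{1/4}/\sqrt{T_0}$ with non-vanishing probability, even when there is one true donor.

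Section 2 reviews earlier work. Section 3 defines the prior and states the results, and Section 4 discusses their limits. All proofs of theorems are in the appendices.

\section{Review of existing methods}

\subsection{Notation}

Let $y\in\mathbb R^{T_0}$ and $Y\in\mathbb R^{T_0\times J}$ hold the pre-intervention outcomes of the treated unit and the donors. Let $\Delta$ be the simplex in $\mathbb R^J$, $\Delta_S$ its face on the donor set $S$, and $\Delta(s)$ the set of its points with at most $s$ nonzero entries. The measure $dw_S$ is Lebesgue measure in any $|S|-1$ coordinates of $\Delta_S$, and a unit mass if $|S|=1$. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the elementwise product. Fix a level $1-q$ with $0<q<1/2$, and put
\[
z=\Phi^{-1}(1-q/2),\qquad \tau_k=\sqrt{2\log(J/k)}\quad\text{for real }k\in[1,J].
\]

\subsection{Donor set selection by Lee et al.\ (2026)}

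The Gamma--Bernoulli prior sets $w_j=\gamma_ju_j/\sum_i\gamma_iu_i$. The $u_j$ are Gamma variables of shape $\alpha_u$, and the $\gamma_j$ are Bernoulli variables with a uniformly distributed success probability. We condition on a nonempty donor set. Then the size of that set is uniform on $\{1,\dots,J\}$, the set is uniform given its size, and its weights are Dirichlet$(\alpha_u,\dots,\alpha_u)$.

\subsection{Honest and adaptive inference}

A confidence set is honest if its coverage holds uniformly over the parameter space. In unconstrained sparse regression, honesty rules out full adaptation to sparsity, both for balls (Nickl and van de Geer, 2013) and for dense linear functionals (Cai and Guo, 2017). Coverage results for sparse posteriors therefore usually inflate the credible set and remove part of the parameter space by an excessive-bias condition (van der Pas et al., 2017; Belitser and Nurushev, 2020; Castillo and Szab\'o, 2020). M\"uller and Norets (2016) obtain priors with valid credible sets by an existence argument, which does not address adaptation.

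The closest earlier idea is due to Carpentier et al.\ (2015). They show that positivity and unit trace permit rate-adaptive nuclear-norm confidence sets for density matrices, under an a priori rank bound. Meyer and Woodroofe (2000) bound the risk of constrained least squares by its degrees of freedom, a frequentist relative of Theorem~\ref{thm:main}(i). Our floor resembles a non-local prior (Johnson and Rossell, 2012). It sits where least favorable priors place their spikes (Donoho and Johnstone, 1994; Su and Cand\`es, 2016). We know of no earlier explicit prior whose uninflated intervals are honest on the whole simplex and adaptively minimax.

\section{Bayesian SCM with a floor on the donor weights}

\subsection{Model}

Let $x\in\mathbb R^J$ hold the donor outcomes at a post-intervention date, or their average over several dates. The target $\psi$ is the corresponding counterfactual. All quantities other than $F$ and $C_0$ below may depend on $T_0$.

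\begin{assumption}\label{ass}
As $T_0\to\infty$, we require the following.
\begin{enumerate}
\item[(A1)] For some $w^*\in\Delta$,
\[
Y_j=d+\Lambda\mu_j+\sigma_j\Omega^{1/2}E_j,\qquad y=Yw^*+\Sigma^{1/2}\zeta .
\]
The vectors $\mu_j\in\mathbb R^F$, $E_j$ and $\zeta$ are independent and standard normal, with $F\ge0$. The other quantities are deterministic. The eigenvalues of $\Sigma$, $\Omega$ and $\Lambda'\Lambda/T_0$ lie in $[1/C_0,C_0]$.
\item[(A2)] We have $1/C_0\le\sigma_j\le\max_i\sigma_i=1$. For each $\eta>0$, the fraction of donors with $\sigma_j\ge1-\eta$ is bounded away from zero.
\item[(A3)] $J/\sqrt{T_0}\to\infty$ and $\log J=o(T_0)$.
\item[(A4)] With further independent standard normal variables $e_1,\dots,e_J,\zeta_0$,
\[
x_j=d_0+\lambda_0'\mu_j+\rho\sigma_je_j,\qquad \psi=x'w^*+\omega\zeta_0,
\]
where $\rho>0$, $\|\lambda_0\|\le C_0\rho$, and $\omega\ge0$ is known.
\item[(A5)] Put $R^2=\operatorname{tr}(\Sigma^{-1}\Omega)\asymp T_0$ and $R_j=\sigma_jR$. The analyst uses a covariance $\Sigma/\beta$ and scales $\hat R_j$ with $|\beta-1|+\max_j|\hat R_j/R_j-1|\to0$ in probability, uniformly in $w^*$. The variables $\beta$ and $(\hat R_j,\mu_j,E_j)_{j\le J}$ are jointly independent of $(\zeta,e,\zeta_0)$.
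\end{enumerate}
\end{assumption}

Both donor designs simulated by Lee et al.\ (2026) have the form (A1), given the factor path. The matrix $\Sigma$ may include their Gaussian process with fixed hyperparameters. Known scales satisfy (A5). The procedure uses neither the factors nor their number.

The case $\omega=0$ gives the counterfactual mean $x'w^*$. If $\omega\zeta_0$ is the treated unit's own post-intervention error, subtracting an interval for $\psi$ from the observed outcome gives an interval for the effect. Uncertainty about $w^*$ matters when $\omega/\rho$ is small, as for $\omega=0$ or for long averages with persistent donor shocks.

Fix $c>0$ and let $\hat R=\max_j\hat R_j$. The \emph{floor prior} is proportional to
\begin{equation}\label{eq:prior}
\nu(dw)=\sum_{1\le|S|\le\hat R}\hat R^{|S|-1}\,
\mathbb I\big\{w_j\ge c\,\tau_{|S|}/\hat R_j\text{ for all }j\in S\big\}\,dw_S .
\end{equation}

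\begin{proposition}[Gamma--Bernoulli representation]
For $1\le|S|\le\hat R$, let $\phi_j=c\tau_{|S|}/\hat R_j$ and $\phi_S=\sum_{j\in S}\phi_j$. The floor prior draws $S$ with probability proportional to
$\mathbb I\{\phi_S\le1\}\{\hat R(1-\phi_S)\}^{|S|-1}/(|S|-1)!$.
It then sets $w_j=\phi_j+(1-\phi_S)u_j/\sum_{i\in S}u_i$ for $j\in S$, with $\alpha_u=1$.
\end{proposition}

Indeed, the permitted part of $\Delta_S$ is a translate of $(1-\phi_S)\Delta_S$, and $\nu$ is uniform on it.

Let $\Pi$ be the posterior under the likelihood $y\sim N(Yw,\Sigma/\beta)$, and let $\bar w$ be its mean. Let $I$ be the equal-tailed $1-q$ interval for $x'w+\omega\zeta_0'$, where $w\sim\Pi$ and $\zeta_0'$ is an independent standard normal variable. The squared error and the posterior variance are
\[
B=\sum_j\sigma_j^2(\bar w_j-w_j^*)^2,\qquad V=\sum_j\sigma_j^2\operatorname{Var}_\Pi(w_j).
\]

\subsection{Uniform coverage and adaptation}

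Define the effective number of true donors $K\in[1,R]$ by
\begin{equation}\label{eq:K}
K\tau_K=\sum_j\min(\tau_K,R_jw_j^*).
\end{equation}
For large $T_0$ the left side increases on $[1,R]$ and the right side does not. Comparing them at the endpoints shows that there is a unique solution.

\begin{theorem}[Honest and adaptive credible intervals]\label{thm:main}
Let Assumption~\ref{ass} hold and fix $c\in(0,1)$. Statements (i)--(iii) hold uniformly over $w^*\in\Delta$.
\begin{enumerate}
\item[(i)] With probability tending to one, $c^2B\le V$.
\item[(ii)] The length of $I$ is $\{2z+o_P(1)\}(\rho^2V+\omega^2)^{1/2}$, and
\[
\liminf_{T_0\to\infty}\ \inf_{w^*\in\Delta}P(\psi\in I)\ \ge\ 2\Phi(cz)-1 .
\]
\item[(iii)] With probability tending to one, $V\le CK\tau_K^2/R^2$, where $C=C(c,C_0,F)$. Uniformly over $s\le R$ and $w^*\in\Delta(s)$,
\begin{equation}\label{eq:sharp}
V\le\{1+o_P(1)\}\,\frac{2s\log(J/s)}{\min_jR_j^2}.
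\end{equation}
\item[(iv)] Suppose that the support $S^*$ of $w^*$ has size $s\le R$ and $R\min_{j\in S^*}w_j^*/\tau_s\to\infty$. Then
\[
\sum_j\big\{\Pi(w_j>0)-\mathbb I(j\in S^*)\big\}^2=o_P(s).
\]
\end{enumerate}
\end{theorem}

For example, with $c=0.99$ a 95\% interval has uniform asymptotic coverage above 94.7\%. The first bound in (iii) is always $O(\tau_R/R)$, the rate of convex aggregation (Tsybakov, 2003). For bounded $s$, part (iv) shows that reporting the donors with inclusion probability above one half recovers $S^*$ with probability tending to one. A diagonal argument in $c$ gives the following.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, if $c\uparrow1$ slowly enough, at a rate not depending on $w^*$, then $\liminf\inf_{w^*\in\Delta}P(\psi\in I)\ge1-q$. The length formula in (ii) and the bound \eqref{eq:sharp} continue to hold.
\end{corollary}

Informally, the mechanism is conservation of mass. Weight that the posterior withholds from true donors must go to other donors, which we call decoys. Each decoy receives about the floor, and different posterior draws use different decoys. The posterior variance is thus about the withheld mass times the floor. Meanwhile no true donor loses much more than the detection threshold, so the squared error is at most about the withheld mass times that threshold. Undetected weights therefore widen the interval.

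\subsection{Sharpness}

The coverage guarantee improves as $c\uparrow1$ and is lost beyond that point.

\begin{theorem}[Failure of uniform coverage]\label{thm:fail}
Let Assumption~\ref{ass} hold with known scales and $\omega=O(\rho/R)$. Use either the Gamma--Bernoulli prior with any fixed $\alpha_u>0$, or the floor prior with any fixed $c>1$. Then $\inf_{w^*\in\Delta(2)}P(\psi\in I)\to0$.
\end{theorem}

Both priors select consistently at a vertex, and the failure is of the kind described by Leeb and P\"otscher (2005). The last theorem concerns all intervals $\tilde I$ computed from $(y,Y,x)$. Call $\tilde I$ honest over $\mathcal W$ if $\liminf\inf_{w^*\in\mathcal W}P(\psi\in\tilde I)\ge1-q$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume (A1)--(A4) with $\sigma_j\equiv1$ and $\omega=0$.
\begin{enumerate}
\item[(a)] Let $2\le s\le R$ and $s\tau_s\le R$. If $\tilde I$ is honest over $\Delta(s)$, then for each $\eta\in(0,1)$,
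\[
\liminf_{T_0\to\infty}\ \sup_{w^*\in\Delta(s)}P\Big(|\tilde I|\ge(1-\eta)\,\frac{2z\rho}{R}\sqrt{2(s-1)\log(J/s)}\Big)>0 .
\]
\item[(b)] Let $F=0$, and let $\Sigma$ and $\Omega$ be multiples of the identity. Fix $\eta>0$ and enlarge the parameter space to $\{w:\sum_jw_j=1,\ \|w\|_1\le1+\eta\}$. If $\tilde I$ is honest over this set, then for some $c'>0$, at $w^*=(1,0,\dots,0)'$,
\[
\liminf_{T_0\to\infty}P\big(|\tilde I|\ge c'\rho\,\min(J,T_0)^{1/4}/R\big)>0 .
\]
\end{enumerate}
\end{theorem}

When $s\to\infty$, part (a) matches Corollary~\ref{cor} including the constant. In this range, neither ignorance of $s$ nor honesty over all dense weight vectors increases the minimax length to first order. Part (b) should be compared with the length $O_P(\rho\sqrt{\log J}/R)$ of $I$ at the same vertex, which is of smaller order whenever $\log J=o(\sqrt{T_0})$.

\section{Conclusion}

We have shown that the hard simplex constraint allows a posterior to be honest and adaptive at once, and we have given a prior that achieves this. Its draws contain irrelevant donors, which are what make the intervals valid. Its inclusion probabilities still identify donors with large weights.

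The results have limits. The treated unit must follow the linear model (A1), the design is Gaussian, and the weights are fitted on pre-intervention data only. Coverage is not conditional on $x$, and (A4) excludes factor shifts much larger than the donors' own shocks. Our error terms vanish only as $\log(J/\sqrt{T_0})$ grows. We have not studied finite-sample performance or posterior computation.

\appendix
\section{Proof of Theorem \ref{thm:main}}

\subsection{Two Gaussian lemmas}

The first lemma is the argument of Diaconis and Freedman (1984).

\begin{lemma}[Random projection]\label{lem:proj}
Let $\mathsf P$ be a random probability measure on $\mathbb R^J$, independent of a standard Gaussian $m\times J$ matrix $G$, with $m$ fixed. Suppose that two independent draws from $\mathsf P$ satisfy $\|v\|\to1$ and $\langle v,\tilde v\rangle\to0$ in probability. Then the $\mathsf P$-law of $Gv$ converges weakly in probability to $N(0,I_m)$.
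\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of that law. Integrating over $G$ gives
\[
\E\big|\varphi(t)-e^{-\|t\|^2/2}\big|^2
=\E e^{-\|t\|^2\|v-\tilde v\|^2/2}-2e^{-\|t\|^2/2}\,\E e^{-\|t\|^2\|v\|^2/2}+e^{-\|t\|^2}\to0.\qedhere
\]
\end{proof}

\begin{lemma}[Curvature bound]\label{lem:curv}
Let $f$ be smooth and convex on $\mathbb R^m$ with bounded Hessian, and let $\xi\sim N(0,I_m)$. For $r>0$,
$\E[\operatorname{tr}\nabla^2f(\xi)\,\mathbb I\{\|\nabla f(\xi)\|\le r\}]\le3r\sqrt m$.
\end{lemma}

\begin{proof}
The field $T=\nabla f/(r^2+\|\nabla f\|^2)^{1/2}$ has norm at most one. By convexity,
$\operatorname{div}T\ge r^2(r^2+\|\nabla f\|^2)^{-3/2}\operatorname{tr}\nabla^2f\ge0$.
Gaussian integration by parts gives $\E\operatorname{div}T=\E\,\xi'T\le\sqrt m$.
\end{proof}

\subsection{Normalization and localization}

It suffices to treat an arbitrary sequence of vectors $w^*$. Passing to subsequences, we assume that either $K\to\infty$, and set $\chi=1$, or $K$ is bounded, and set $\chi=0$. Write
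\[
n=T_0,\quad \tau=\tau_K,\quad Q=K\tau^2,\quad \theta_j=R_jw_j,\quad \delta=\theta-\theta^*,\quad \kappa_j=1/\sigma_j\in[1,C_0].
\]
The simplex becomes $\{\theta\ge0:\kappa'\theta=R\}$. By (A3) and $K\tau\le R$, we have $\tau\to\infty$, $R/\tau\to\infty$ and $Q=o(n)$. Also $J=Ke^{\tau^2/2}$. Constants $C$ may change between lines, and ``w.h.p.'' means with probability tending to one. We work on the event that $\beta$ and all $\hat R_j/R_j$ lie in $[3/4,4/3]$.

By \eqref{eq:K}, at most $K$ entries of $\theta^*$ exceed $\tau$, and the others sum to at most $K\tau$. If $\chi=0$, we may therefore label the donors so that $\theta_1^*/\tau\to\infty$. In either case, the negative part of $\delta$ has $\ell_1$ norm at most $K\tau+\sqrt K\|\delta\|$. Since $\kappa'\delta=0$,
\begin{equation}\label{eq:cone}
[\delta]\le C(\sqrt Q+\|\delta\|),\qquad\text{where }[v]:=\|v\|+\|v\|_1/\sqrt K .
\end{equation}

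Let $M=(\mu_1,\dots,\mu_J)$, $E=(E_1,\dots,E_J)$ and $\Gamma=\Sigma^{-1/2}\Omega^{1/2}/R$. The matrix $\Gamma$ has Frobenius norm one and operator norm $O(n^{-1/2})$. Let $P_0$ project onto the columns of $\Sigma^{-1/2}\Lambda$, and put
\[
X=R^{-1}\Sigma^{-1/2}\Lambda M\operatorname{diag}(\kappa)+\Gamma E,\qquad H=P_0X,\qquad A=(I_n-P_0)X=(I_n-P_0)\Gamma E .
\]
The common effect $d$ cancels because the weights sum to one. Thus $\Pi=e^{\beta\ell}\nu/Z$, where
\[
\ell(\theta)=\zeta'X\delta-\tfrac12\|X\delta\|^2,\qquad Z=\int e^{\beta\ell}\,d\nu .
\]
Define $g=A'\zeta/\|\Gamma'(I_n-P_0)\zeta\|$. Conditioning on $\zeta$ shows that $g\sim N(0,I_J)$, and $g$ is independent of $M$. The squared denominator has mean $1-O(1/n)$ and variance $O(1/n)$, so $A'\zeta=\{1+o_P(1)\}g$.

\begin{lemma}[Likelihood expansion]\label{lem:design}
Uniformly in $v\in\mathbb R^J$,
\begin{gather}
|g'v|\le\tau\|v\|_1+O_P(\sqrt K)\|v\|,\qquad \|Av\|=\|v\|+o_P(1)[v],\label{eq:design}\\
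C^{-1}\|M(\kappa\circ v)\|-o_P(1)[v]\le\|Hv\|\le C\|M(\kappa\circ v)\|+o_P(1)[v].\label{eq:H}
\end{gather}
W.h.p., $\beta\ell\le CQ-\|\delta\|^2/4$ on the whole simplex. For each fixed $C'$, uniformly on its subset $\|\delta\|\le C'\sqrt Q$,
\begin{equation}\label{eq:lik}
-2\|H\delta\|^2-o_P(Q)\le\beta\ell-\big(g'\delta-\tfrac12\|\delta\|^2\big)\le-\tfrac18\|H\delta\|^2+o_P(Q).
\end{equation}
\end{lemma}

\begin{proof}
We have $|g'v|\le\tau\|v\|_1+\|(|g|-\tau)_+\|\,\|v\|$ and $\E\|(|g|-\tau)_+\|^2\le Je^{-\tau^2/2}=K$. This gives the first bound, and also $\E\sup_{[v]\le1}|g'v|\le2\sqrt Q$.

We use the general matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5). If $E$ is a standard Gaussian matrix and $f$ is a seminorm with $f(\cdot)\le l\|\cdot\|$, then
\[
\E\sup_{v\in\mathcal T}|f(Ev)-\E f(Ev)|\le C\,l\;\E\sup_{v\in\mathcal T}|g'v|\quad\text{for every }\mathcal T\subset\mathbb R^J .
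\]
Take $\mathcal T=\{[v]\le1\}$ and $f=\|(I_n-P_0)\Gamma\,\cdot\,\|$ or $f=\|P_0\Gamma\,\cdot\,\|$. The right side is $O(\sqrt{Q/n})=o(1)$. The means $\E f(Ev)$ are $\{1+o(1)\}\|v\|$ and $o(1)\|v\|$, respectively. The singular values of $\Sigma^{-1/2}\Lambda/R$ are bounded above and below, so \eqref{eq:design} and \eqref{eq:H} follow.

Finally, $\ell=(\zeta'A\delta-\frac12\|A\delta\|^2)+(\zeta'H\delta-\frac12\|H\delta\|^2)$. The second bracket lies between $-\|P_0\zeta\|^2-\|H\delta\|^2$ and $\|P_0\zeta\|^2-\frac14\|H\delta\|^2$, and $\|P_0\zeta\|=O_P(1)$. Applying \eqref{eq:cone} and \eqref{eq:design} to the first bracket gives the remaining claims.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $c>0$. There are constants $C_1,C_2\ge1$, depending only on $c,C_0,F$, with the following property. Let $U$ be the part of the support of $\nu$ where $\|\delta\|\le C_1\sqrt Q$. W.h.p.,
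\[
\int_{U^c}(1+\|\delta\|^2)e^{\beta\ell}\,d\nu\le e^{-Q}.
\]
The number $k$ of selected donors is at most $C_2K$ on $U$, and at most $C\|\delta\|^2$ on the rest of the support. The part of $U$ with any given donor set has $\nu$-measure at most $e^{CK\tau}$.
\end{lemma}

\begin{proof}
Consider a point of the support with $\|\delta\|\le r$. At least $k-K$ of its selected donors have $\theta_j^*\le\tau$. Each has $\theta_j\ge c\tau_k/2$, and these $\theta_j$ sum to at most $K\tau+\|\delta\|_1$. Both $k\tau_k$ and $k\tau_k^2$ increase on $[1,J/e]$. Treating $k<2K$ and $k\ge2K$ separately, \eqref{eq:cone} gives
\[
k\tau_k\le C(K\tau+\sqrt K\,r),\qquad k\tau_k^2\le C(Q+\sqrt Q\,r).
\]
The claims about $k$ follow, since $\tau_{C_2K}/\tau\to1$.

There are at most $(eJ/k)^k\le e^{k\tau_k^2}$ sets of size at most $k$. For one set of size $k$, the region $R\|w-w^*\|_1\le l$ has $\nu$-measure at most $(4l)^{k-1}/(k-1)!\le e^{4l}$. By \eqref{eq:cone} we may take $l=C(K\tau+\sqrt Kr)$, which proves the last claim. It also gives $\nu(\|\delta\|\le r)\le\exp\{C(Q+\sqrt Qr)\}$. Now use $\beta\ell\le CQ-\|\delta\|^2/4$ and sum over the shells $i\sqrt Q<\|\delta\|\le(i+1)\sqrt Q$ with $i\ge C_1$.
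\end{proof}

\subsection{The allocation problem}

Choose a deterministic $\varepsilon\to0$ so slowly that $\varepsilon\ge\tau^{-1/2}$, that $\max_j|\hat R_j/R_j-1|\le\varepsilon/4$ w.h.p., and that $\mathcal P=\{j:\kappa_j\le1+\varepsilon\}$ has at least $J/\tau$ elements. This is possible by (A2) and (A5). Put
\[
b=c\tau(1-\varepsilon),\qquad L=\{j:\theta_j^*>\varepsilon\tau\},\qquad v=\theta^*\circ\mathbf 1_{L^c}.
\]
If $k\asymp K$, then $\tau_k=\tau+O(1/\tau)$. So w.h.p.\ the floor on each $\theta_j$ is at least $b$ throughout $U$, and is at most $b+2c\varepsilon\tau$ when $k\asymp K$. By \eqref{eq:K}, $|L|\le K/\varepsilon=o(Q)$, $\|v\|_1\le K\tau$ and $\|v\|^2\le\varepsilon Q$. Hence
\begin{equation}\label{eq:small}
\|g_L\|=o_P(\sqrt Q),\qquad \|v\|=o(\sqrt Q),\qquad g'v=o_P(Q).
\end{equation}

For the rest of this appendix, $c<1$. For $\theta\in U$, the decoys are $D=\{j\notin L:\theta_j>0\}$, and $N=|D|$. Write
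\begin{equation}\label{eq:dec}
\delta=-a+b\mathbf 1_D+r-v,
\end{equation}
where $a$ is supported on $L$ and $r\ge0$ is supported on $D$. The constraint $\kappa'\delta=0$ reads
\begin{equation}\label{eq:mass}
\kappa'(a+v)=Nb+h,\qquad h:=\sum_{j\in D}(\kappa_j\theta_j-b)\ge\|r\|_1 .
\end{equation}
Thus $h$ is the mass spent on decoys beyond the minimum.

Call a pair $(N,a)$ \emph{admissible} if $N\ge0$ is an integer, $a$ is supported on $L$,
\[
\theta_j^*-a_j\in\{0\}\cup[b,\infty)\ \text{ for }j\in L,\qquad\text{and}\qquad 0\le\kappa'(a+v)-Nb\le\chi b .
\]
Admissible pairs form a compact set. Let $G^*$ be the maximum of $N\tau^2-\|a\|^2$ over it.

\begin{lemma}[Optimal allocation]\label{lem:alloc}
For large $n$ the following hold.
\begin{enumerate}
\item[(a)] $G^*\ge c_1Q$, for some $c_1>0$ that may depend on the subsequence. A maximizer has $N\asymp K$ and $\|a\|^2=O(Q)$, and $\theta_j^*-a_j\ne0$ for only $O(K)$ indices $j\in L$.
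\item[(b)] Every $\theta\in U$ satisfies $G^*\ge N\tau^2-\|a\|^2+h(\tau^2/b-b)-\chi\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\chi=1$. For $j\in L$, take $a_j=\theta_j^*$ if $\theta_j^*\le\tau$, and $a_j=\tau-b$ otherwise. Then $W=\kappa'(a+v)\ge(\tau-b)K$ by \eqref{eq:K}, and $\|a\|^2\le\tau W$. With $N=\lfloor W/b\rfloor$ the objective is at least $W\tau(\tau-b)/b-\tau^2\ge K(\tau-b)^2-\tau^2$.

Let $\chi=0$. For $j\in L\setminus\{1\}$, take $a_j\in[0,b)$ to be the remainder of $\theta_j^*$ modulo $b$. Choose $a_1\in(0,b]$ so that $\kappa'(a+v)=Nb$ with $N\ge1$ an integer. Then $\|a\|^2\le b\|a\|_1\le Nb^2$, so $G^*\ge\tau^2-b^2$. In both cases $G^*\ge c_1Q$.

A maximizer has $N\ge c_1K$ and $\|a\|\le\sqrt N\tau$. Since $a\le\theta^*$, its positive part satisfies $\|a_+\|_1\le K\tau+\sqrt K\|a\|$. Thus $Nb\le C(K+\sqrt{KN})\tau$, which gives $N=O(K)$ and $\|a\|^2=O(Q)$. From $\kappa'(a+v)\ge0$ we get $\|a\|_1=O(K\tau)$. Apart from at most $K$ indices, the nonzero values $\theta_j^*-a_j\ge b$ sum to at most $K\tau+\|a\|_1$. So there are $O(K)$ of them.

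(b) If $\chi=1$, the pair $(N+\lfloor h/b\rfloor,a)$ is admissible by \eqref{eq:mass}, which suffices. If $\chi=0$, let $N_1\in\{\lfloor h/b\rfloor,\lceil h/b\rceil\}$ be random with mean $h/b$. Replace $N$ by $N+N_1$ and $a_1$ by $a_1+(N_1b-h)/\kappa_1$. The new pair is admissible because $\theta_1/\tau\to\infty$ on $U$. The expected gain in the objective is $h\tau^2/b-b^2\operatorname{Var}(N_1)/\kappa_1^2$, and $\operatorname{Var}(N_1)\le h/b$.
\end{proof}

\begin{lemma}[Marginal likelihood]\label{lem:Z}
$\log Z\ge G^*/2-o_P(Q)$.
\end{lemma}

\begin{proof}
Fix a deterministic maximizer $(N,a)$. Let $\mathcal G=\{j\in\mathcal P\setminus L:g_j\ge b\}$. Its size is binomial with mean at least $J\Phi(-b)/(2\tau)$, so w.h.p.
\begin{equation}\label{eq:G}
|\mathcal G|\ge K\exp\{(\tau^2-b^2)/2-C\log\tau\}.
\end{equation}
Set $N_0=N$ if $\chi=0$. Set $N_0=N-\lceil C_3\varepsilon K\rceil$ if $\chi=1$, with $C_3$ a large constant. For $D\subset\mathcal G$ of size $N_0$, let $\theta^D=\theta^*-a-v+b\mathbf 1_D$. Its support has size $k\asymp K$, and its missing mass is
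\[
W_D=R-\kappa'\theta^D=\kappa'(a+v)-b\sum_{j\in D}\kappa_j .
\]
We add $m_j/\kappa_j$ to each nonzero coordinate, with $\sum_jm_j=W_D$. Put $m_0=2C_0\varepsilon\tau$. A coordinate with $m_j\ge m_0$ clears the floor.

If $\chi=0$, let $m_j$ range over $[m_0,m_0+1]$ for $j\ne1$. Then $m_1=o(\tau)$, so the first coordinate also clears the floor. If $\chi=1$, the choice of $C_3$ gives $k(m_0+1)\le W_D=O(\varepsilon K\tau+\tau)$. In this case allow all $(m_j)$ with $|m_j-W_D/k|\le1$.

In both cases the allowed $(m_j)$ have volume at least one in $k-1$ coordinates, and this volume does not depend on $D$. For $\chi=1$ it is at least $2^{k-1}/k$, because a sum of $k-1$ uniform variables on $[-1,1]$ is symmetric and unimodal. We obtain disjoint sets $U_D$ in the support of $\nu$, of equal measure at least $2^{-k}$. On $U_D$,
\[
\delta=-a+b\mathbf 1_D-v+\tilde r,\qquad\|\tilde r\|_1=o(K\tau),\qquad\|\tilde r\|^2=o(Q).
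\]
Since $g_j\ge b$ on $D$, \eqref{eq:design}--\eqref{eq:small} give, uniformly on these sets,
\begin{equation}\label{eq:trial}
\beta\ell\ge\tfrac12Nb^2-\tfrac12\|a\|^2-C\|M(\kappa\circ\delta)\|^2-o_P(Q).
\end{equation}

Let $\mathsf P$ choose $D$ uniformly and then $\theta$ uniformly in $U_D$. It depends only on $g$, so it is independent of $M$. Two draws share $N_0^2/|\mathcal G|=o(K)$ decoys on average. Also $\kappa\circ(\delta+a)=b\mathbf 1_D+o(\sqrt Q)$ in norm. Lemma~\ref{lem:proj} therefore applies to $\kappa\circ(\delta+a)/(b\sqrt N)$.

Now $b\sqrt N\asymp\sqrt Q$ and $M(\kappa\circ a)=O_P(\sqrt Q)$. So for fixed $\eta>0$, $\mathsf P\{\|M(\kappa\circ\delta)\|\le\eta\sqrt Q\}$ is bounded away from zero in probability. There are at least $(|\mathcal G|/N_0)^{N_0}$ choices of $D$. By \eqref{eq:G} and \eqref{eq:trial},
\[
\log Z\ge\tfrac12N(\tau^2-b^2)+\tfrac12Nb^2-\tfrac12\|a\|^2-C\eta^2Q-o_P(Q).
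\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Completion of the proof}

From now on, $o_P$ for functions of posterior draws refers to the joint law of the data and the draws. A tilde marks a second, independent draw. By Lemmas~\ref{lem:loc}--\ref{lem:Z}, $Z\ge1$ w.h.p., and so w.h.p.
\begin{equation}\label{eq:tail}
\E_\Pi\big[(1+\|\delta\|^2)\mathbb I_{U^c}\big]\le e^{-Q}.
\end{equation}

\medskip\noindent\underline{Step 1. Posterior draws nearly solve the allocation problem.}
On $U$, define
\[
\Xi=\big\{G^*-N\tau^2+\|a\|^2-h(\tau^2/b-b)\big\}+\frac{h(\tau-b)^2}{b}+\|r\|^2+\frac14\|H\delta\|^2 .
\]
By Lemma~\ref{lem:alloc}(b), the term in braces is at least $-\chi\tau^2=-o(Q)$. From \eqref{eq:design}, \eqref{eq:small} and \eqref{eq:dec}, uniformly on $U$,
\[
g'\delta\le b\sum_{j\in D}g_j+\tau\|r\|_1+o_P(Q),\qquad
\|\delta\|^2=\|a\|^2+Nb^2+2b\|r\|_1+\|r\|^2+o(Q).
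\]
Put $p_j=\exp(bg_j-b^2/2-\tau^2/2)$. Using \eqref{eq:lik}, $\|r\|_1\le h$, and the identity $\tau^2/b-b-2(\tau-b)=(\tau-b)^2/b$, we obtain
\[
\beta\ell\le\sum_{j\in D}\log p_j+\tfrac12(G^*-\Xi)+o_P(Q).
\]
The part of $U$ with a given decoy set has $\nu$-measure at most $2^{|L|}e^{CK\tau}=e^{o(Q)}$. Lemma~\ref{lem:Z} then gives, uniformly over sets $D_0$ and real $t$,
\begin{equation}\label{eq:key}
\Pi(\theta\in U,\ D=D_0,\ \Xi\ge t)\le e^{-t/2+o_P(Q)}\prod_{j\in D_0}p_j .
\end{equation}
The sum of these products over $D_0$ is at most $\exp(\sum_jp_j)$, and $\E\sum_jp_j=K=o(Q)$. Hence $\Xi=o_P(Q)$, and the same holds for each of its four terms. As $b/\tau\to c<1$, this gives $h\tau=o_P(Q)$ and then
\begin{equation}\label{eq:opt}
N\tau^2=G^*+\|a\|^2+o_P(Q),\qquad\|r\|+\|H\delta\|=o_P(\sqrt Q).
\end{equation}

\medskip\noindent\underline{Step 2. Two draws share few decoys.}
This is a truncation argument of the type used for the random energy model of Derrida (1981). Let $\gamma=(\tau-b)^2/8$. If $g_j\le(\tau+b)/2$, then $\log p_j\le-\tau(\tau-b)/2\le-\gamma$. The sum of the remaining $p_j$ has mean $K\Phi(-(\tau-b)/2)\le Ke^{-\gamma}$. Thus $e^\gamma\sum_{j\in\tilde D}p_j=O_P(K)$, uniformly over sets $\tilde D$ of size at most $C_2K$. Consequently
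\[
\sum_{D_0}e^{\gamma|D_0\cap\tilde D|}\prod_{j\in D_0}p_j
\le\exp\Big(\sum_jp_j+e^\gamma\sum_{j\in\tilde D}p_j\Big)=e^{O_P(K)}.
\]
Use \eqref{eq:key} with $t=-\chi\tau^2$ and Markov's inequality. Since $\gamma K\asymp Q$,
\begin{equation}\label{eq:overlap}
|D\cap\tilde D|=o_P(K).
\end{equation}

\medskip\noindent\underline{Step 3. Two draws nearly agree on $L$.}
Let $P_L$ project onto the span of the columns $A_j$, $j\in L$, so that $P_LX=P_LA$. Condition on $M$, $E$, the estimated scales and $(I_n-P_L)\zeta$. By (A5), $P_L\zeta$ is standard normal on a space of dimension at most $|L|$. As a function of $P_L\zeta$, $\log Z$ is convex, with gradient $\beta\E_\Pi P_LA\delta$ and bounded Hessian $\beta^2\operatorname{Cov}_\Pi(P_LA\delta)$. The gradient has norm at most $C\sqrt Q$ w.h.p., by \eqref{eq:cone}, \eqref{eq:design} and \eqref{eq:tail}. Lemma~\ref{lem:curv} yields
\[
\operatorname{tr}\operatorname{Cov}_\Pi(P_LA\delta)=O_P(\sqrt{Q|L|})=o_P(Q).
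\]
For two draws in $U$, let $f=\delta-\tilde\delta$ and $f_L=f\circ\mathbf 1_L=\tilde a-a$. Polarizing \eqref{eq:design} gives
\begin{equation}\label{eq:freeze}
\|a-\tilde a\|^2=\langle Af_L,Af\rangle+o_P(Q)=\langle Af_L,P_LAf\rangle+o_P(Q)=o_P(Q).
\end{equation}

\medskip\noindent\underline{Step 4. Proof of (i).}
Let $\bar\delta=\E_\Pi\delta$ and $\bar a=\E_\Pi[a\mathbb I_U]$. Boundedness on $U$ and \eqref{eq:tail} allow us to take posterior expectations in the relations above. By \eqref{eq:dec}, \eqref{eq:opt} and \eqref{eq:freeze}, $\delta+\bar a=b\mathbf 1_D+o_P(\sqrt Q)$ in norm. By \eqref{eq:overlap},
$\|\bar\delta+\bar a\|^2=\E_{\Pi\otimes\Pi}\langle\delta+\bar a,\tilde\delta+\bar a\rangle=o_P(Q)$.
Now $R^2B=\|\bar\delta\|^2$ and $R^2V=\E_\Pi\|\delta-\bar\delta\|^2$. Together with \eqref{eq:opt}, this gives
\begin{equation}\label{eq:identity}
\begin{gathered}
\delta-\bar\delta=b\mathbf 1_D+o_P(\sqrt Q),\qquad Nb^2=c^2(G^*+R^2B)+o_P(Q),\\
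R^2V=c^2(G^*+R^2B)+o_P(Q).
\end{gathered}
\end{equation}
Since $G^*\ge c_1Q$, statement (i) follows. Moreover $R^2V\asymp Q$ w.h.p.

\medskip\noindent\underline{Step 5. Proof of (ii).}
By (A4), $R\,x'(w-w^*)=\lambda_0'M(\kappa\circ\delta)+\rho\,e'\delta$. The first term is $o_P(\rho\sqrt Q)$ by \eqref{eq:H} and \eqref{eq:opt}. The vector $e$ is independent of $\Pi$. By \eqref{eq:overlap} and \eqref{eq:identity}, Lemma~\ref{lem:proj} applies to $(\delta-\bar\delta)/(R\sqrt V)$. Put
\[
\hat\psi=x'w^*+\rho\,e'\bar\delta/R,\qquad \varsigma^2=\rho^2V+\omega^2 .
\]
The posterior law of $(x'w+\omega\zeta_0'-\hat\psi)/\varsigma$ converges weakly in probability to $N(0,1)$. So $I$ has endpoints $\hat\psi\pm\{z+o_P(1)\}\varsigma$. Given $\Pi$, we have $\hat\psi-\psi\sim N(0,\rho^2B+\omega^2)$. By (i), this variance is at most $\varsigma^2/c^2$ w.h.p. This proves (ii).

\medskip\noindent\underline{Step 6. Proof of (iii).}
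The first bound follows from $R^2V\le\E_\Pi\|\delta\|^2\le C_1^2Q+1$. Let $w^*\in\Delta(s)$, so that $K\le s$ by \eqref{eq:K}. The vector $a+v$ has at most $s$ nonzero entries. By \eqref{eq:mass} and \eqref{eq:opt},
\[
Nb\le\|\kappa\|_\infty\sqrt s\,\|a+v\|\le\{1+o_P(1)\}\|\kappa\|_\infty\sqrt{sN}\,\tau .
\]
Hence $R^2V\le\{1+o_P(1)\}\|\kappa\|_\infty^2s\tau^2$. Along a subsequence on which $K/s$ is bounded below, $\tau/\tau_s\to1$ and \eqref{eq:sharp} follows. If $K/s\to0$, then $Q/(s\tau_s^2)=(K/s)\{1+2\log(s/K)/\tau_s^2\}\to0$, and \eqref{eq:sharp} follows from the first bound.

\medskip\noindent\underline{Step 7. Proof of (iv).}
Here $K=s$ and $L=S^*$ for large $n$. A draw in $U$ omits at most $C_1^2Q/\min_{j\in S^*}\theta_j^{*2}=o(s)$ true donors. Hence $\sum_{j\in S^*}\Pi(w_j=0)=o_P(s)$. The sum $\sum_{j\notin S^*}\Pi(w_j>0)^2$ is the expected number of donors outside $S^*$ shared by two draws. It is $o_P(s)$ by \eqref{eq:overlap}, \eqref{eq:tail} and the bounds on $k$ in Lemma~\ref{lem:loc}. \qed

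\section{Proof of Theorem \ref{thm:fail}}

Label the donors so that $\sigma_1=1$, and first let $w^*=w^0:=(1,0,\dots,0)'$. Then $K=1$ and $Q=\tau^2=2\log J$. We show that $\Pi(w=w^0)\to1$ in probability. Note that $\ell=0$ at $w^0$.

\medskip\noindent\underline{(i) The Gamma--Bernoulli prior.}
The atom at $w^0$ has prior mass $J^{-2}=e^{-Q}$. By Lemma~\ref{lem:design}, for $C'$ large, the region $\|\delta\|>C'\tau$ contributes at most $e^{-2Q}$ to the marginal likelihood w.h.p. Outside that region, $w_1\ge1-C'\tau/R$. Since $\E e^\ell=1$, the remaining contribution of $w\ne w^0$, divided by $J^{-2}$, has mean at most
\[
\sum_{k\ge2}k\,P\big\{\mathrm{Beta}(\alpha_u,(k-1)\alpha_u)\ge1-C'\tau/R\big\}.
\]
Each probability tends to zero, and is $O(k^{-3})$ by Markov's inequality for the third moment. The sum vanishes by dominated convergence.

\medskip\noindent\underline{(ii) The floor prior with $c>1$.}
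The atom has $\nu$-mass one, so by Lemma~\ref{lem:loc} it is enough to consider $U\setminus\{w^0\}$. There the set $D$ of selected donors other than the first is nonempty, and $\theta_j\ge b=\{c-o(1)\}\tau>\tau$ on $D$. Let $m=\sum_{j\in D}\theta_j\ge b$. Then $|\delta_1|\ge m$, so $\|\delta\|^2\ge bm+m^2\ge2bm$. W.h.p.\ $\max_jg_j\le\tau$, which gives $g_j\theta_j\le\tau g_j+\tau(\theta_j-\tau)$ on $D$. By \eqref{eq:lik},
\[
\ell\le\sum_{j\in D}(\tau g_j-\tau^2)-b(b-\tau)+o_P(\tau^2).
\]
Since $\E\sum_je^{\tau g_j-\tau^2}=1$, we have $\sum_D\prod_{j\in D}e^{\tau g_j-\tau^2}=O_P(1)$. Each donor set has $\nu$-measure $e^{O(\tau)}$ within $U$. The total contribution is therefore $o_P(1)$.

\medskip
Now move weight $t/R$ from donor 1 to donor 2. For fixed $t$, this shifts the conditional mean of $\Sigma^{-1/2}y$ by a vector of norm $O_P(1)$. The new laws are thus contiguous to the old ones, and still $\Pi(w=w^0)\to1$ in probability. The same holds for some slowly growing $t\to\infty$. Then w.h.p.\ $I\subset[x_1-(z+1)\omega,\ x_1+(z+1)\omega]$. But $\psi-x_1$ is normal with standard deviation at least $t\rho/R$, and $\omega=O(\rho/R)$. So $P(\psi\in I)\to0$. \qed

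\section{Proof of Theorem \ref{thm:lower}}

\noindent\underline{(a)}
We use a block prior as in Su and Cand\`es (2016). Fix $c\in(1-\eta,1)$, and put $\tau=\tau_s$, $b=c\tau$ and $Q=s\tau^2$. The bounds \eqref{eq:design} and \eqref{eq:H} hold with $K=s$. From donors $2,\dots,J$, form $s-1$ disjoint blocks of size $m=\lfloor(J-1)/(s-1)\rfloor$, so that $\log m=\tau^2/2+O(1)$. Let $D$ contain one uniformly chosen donor from each block. Give these donors weight $b/R$, and give the rest of the mass to donor 1. We draw $w^*$ from this prior on $\Delta(s)$ and reveal $d$, $\Lambda$ and $M$ to the analyst.

We first show that the donor $j^*$ chosen in a block cannot be guessed, even if the other blocks are revealed. The data then reduce to $\xi=bX_{j^*}+\zeta$. Let $f_j$ be the $N(bX_j,I_n)$ density and $f_0$ the $N(0,\tau^2P_0+I_n-P_0)$ density. Splitting according to whether $f_{j^*}\le me^{-\tau}f_0$ shows that every randomized guess $\hat\jmath$ satisfies
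\[
P(\hat\jmath=j^*)\le e^{-\tau}+P\{f_{j^*}(\xi)>me^{-\tau}f_0(\xi)\}.
\]
The last probability tends to zero, because
\[
\log\frac{f_{j^*}(\xi)}{f_0(\xi)}\le F\log\tau+\frac{\|P_0\xi\|^2}{2\tau^2}+b\,\zeta'A_{j^*}+\frac{b^2}2\|A_{j^*}\|^2=\frac{c^2\tau^2}2+o_P(\tau^2).
\]

Given the data, the truth is distributed as a posterior draw. A second draw is a randomized guess, so two draws satisfy $\E|D\cap\tilde D|=o(s)$. For the same reason, $P_0\Sigma^{-1/2}(y-Yw)$ has the law of $P_0\zeta$ when $w$ is a posterior draw. Hence $\|H(\theta-\tilde\theta)\|=O_P(1)$, and $\|M(\theta-\tilde\theta)\|=o_P(\sqrt Q)$ by \eqref{eq:H}.

It follows that $x'w$ equals a function of the data plus $\rho b\,e'\mathbf 1_D/R+o_P(\rho\sqrt Q/R)$. By Lemma~\ref{lem:proj}, its posterior is asymptotically normal with standard deviation $\rho b\sqrt{s-1}/R$. An interval shorter than the stated bound therefore has posterior probability at most $2\Phi\{(1-\eta)z/c\}-1+o_P(1)$. The limit is less than $1-q$, while the prior-averaged coverage of $\tilde I$ is at least $1-q-o(1)$. So $\tilde I$ reaches the bound with prior-averaged probability bounded away from zero.

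\medskip\noindent\underline{(b)}
We follow the testing arguments of Ingster et al.\ (2010) and Nickl and van de Geer (2013). Here $X$ has independent $N(0,1/n)$ entries. Form $J'=\lfloor(J-1)/2\rfloor$ disjoint pairs among donors $2,\dots,J$, and let $m=\lfloor\iota\min(J,n)^{1/2}\rfloor$ for a small constant $\iota>0$. Choose $m$ pairs uniformly. Let $\delta$ equal $\pm(1,-1)$ on each chosen pair, with independent fair signs, and zero elsewhere. For small $\iota$, $w^0+\delta/R$ lies in the enlarged parameter space.

Let $\mathbb P_0$ be the law of the data at $w^0$, and let $\mathbb P_1$ be the mixture over $\delta$. For an independent copy $\tilde\delta$,
\[
\E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\E e^{\langle X\delta,X\tilde\delta\rangle}
=\E\Big[\Big(1-\frac{\langle\delta,\tilde\delta\rangle}n\Big)^2-\frac{4m^2}{n^2}\Big]^{-n/2}
\le e^{Cm^2/n}\,\E e^{\langle\delta,\tilde\delta\rangle}.
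\]
The number $O$ of shared pairs is hypergeometric. Comparison with the binomial law gives $\E e^{\langle\delta,\tilde\delta\rangle}=\E(\cosh2)^O\le e^{3m^2/J'}$. Thus the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C\iota$.

Under the mixture, $\tilde I$ therefore contains both $x_1$ and $\psi$ with probability at least $1-2q-C\iota-o(1)$. Their difference is $N(0,2m\rho^2/R^2)$, so its absolute value exceeds $\iota\rho\sqrt m/R$ with probability at least $1-\iota$. Transferring back to $\mathbb P_0$ gives
\[
\mathbb P_0\big(|\tilde I|\ge\iota\rho\sqrt m/R\big)\ge1-2q-C\iota-o(1),
\]
which is bounded away from zero for small $\iota$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105.

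Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: a case study of the Basque Country. \emph{Amer. Econ. Rev.} 93.

Belitser, E. and Nurushev, N. (2020). Needles and straw in a haystack: robust confidence for possibly sparse sequences. \emph{Bernoulli} 26.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Carpentier, A., Eisert, J., Gross, D., and Nickl, R. (2015). Uncertainty quantification for matrix compressed sensing and quantum tomography problems. arXiv:1504.03234.

Castillo, I. and Szab\'o, B. (2020). Spike and slab empirical Bayes sparse credible sets. \emph{Bernoulli} 26.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

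Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107.

Lee, S., Lim, J., Kim, J., and Wang, X. (2026). Bayesian donor set selection in synthetic controls. arXiv:2607.08142.

Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21.

Martinez, I. and Vives-i-Bastida, J. (2023). Bayesian and frequentist inference for synthetic controls. arXiv:2206.01779, version of February 2023.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28.

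M\"uller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{J. Amer. Statist. Assoc.} 111.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer.

van der Pas, S., Szab\'o, B., and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. \emph{Bayesian Anal.} 12.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xu, Y. and Zhou, Q. (2025). Bayesian synthetic control with a soft simplex constraint. arXiv:2503.06454.
\endgroup

\end{document}
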